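# Repeated exchanges on time-varying undirected graphs: exact rates of span methods for quadratic costs, and nearly exact rates for smooth strongly convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eco-PANDA saves communication by exchanging one vector per iteration. We ask how fast a method can be when the agents exchange $m$ times in succession before the graph changes. The mixing matrices are symmetric, and bounds on their spectra and on the curvature of the costs are known. We consider span methods, which see the network only through weighted sums and use the same coefficients at all agents. For quadratic costs we determine the best worst-case rate for every $m$, over all network sizes and dimensions. Its exponent is the value of an explicit convex program, and one vector per exchange suffices to approach it. For general smooth strongly convex costs we give a one-vector method with implicit local steps. Its exponent is optimal for $m\le2$ and is at least $1-1/(4m)$ times the optimum for every $m$.

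## 1. Introduction

We study how fast $n$ agents can solve

$$\min_{\bar{\mathbf x}\in\mathbb R^p}\ \sum_{i=1}^n f_i(\bar{\mathbf x})\tag{1}$$

when only agent $i$ knows $f_i$ and the links change over time. DIGing [1] converges linearly with two vectors sent per agent and iteration. Maros and Jaldén reduced this to one vector with PANDA [2], which needs a local minimization, and with Eco-PANDA [3], which needs only a gradient. Whether this is a real saving depends on how fast the best method with more messages can be. Extra vectors can be sent together, as in DIGing, or one after another over the same graph. We therefore allow $m$ successive exchanges per iteration, each with any number of vectors.

Let $\kappa$ and $\chi$ be the condition numbers of the costs and of the network. Reducing the error by a constant factor takes $\Theta(\sqrt{\kappa\chi})$ exchanges on a static graph [4] and $\Theta(\chi\sqrt\kappa)$ when $m=1$ [5]. Rare changes were studied in [6]. More recently, Dvinskikh et al. [7] proved the upper bound $O(\sqrt\kappa(\sqrt\chi+\chi/m))$ when changes are detected and at least $m$ exchanges apart. The lower bounds in [8] limit the number of changed edges instead of the time between changes. Rates with explicit constants have been computed for particular algorithms [9, 10]. We know of no earlier determination of the optimal rate for $1<m<\infty$.

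We determine this rate for span methods with symmetric weights. The answer is exact for quadratic costs, and it is exact for all smooth strongly convex costs when $m\le2$. For both classes of costs, the optimal number of exchanges per factor $e$ of accuracy is

$$(1+o(1))\,\frac{m\sqrt\kappa}{\log\cosh(2m/\sqrt\chi)}\qquad(\chi\to\infty),\tag{2}$$

uniformly in $m$ and $\kappa$. Within this class of methods, (2) shows that the order found in [7] is optimal and supplies the sharp constant. The class is narrower than those of [4, 5], where agents may treat each neighbor's message separately.

Our lower bound uses a chain of coordinates as in [11]. As in the work of Knyazev and Lashuk on variable preconditioners [12], a changing symmetric matrix slows down the growth of the search space. Matching a hard instance to a method through convex duality is in the spirit of [13]. Our local step is a two-parameter form of the Peaceman–Rachford contraction [14], and its explicit version uses the weighted off-by-one inequality of [15].

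Section 2 gives the model, the algorithm and the theorems. Section 3 proves the theorems, and Section 4 evaluates the bounds on an example.

## 2. Problem Formulation and Algorithm

Stack the agents' variables as $\mathbf x\in\mathbb R^{np}$. Let $f(\mathbf x)=\sum_if_i(\mathbf x_i)$, with conjugate $f^*$. Let $\mathbf x^\star$ consist of $n$ copies of the solution of (1), and put

$$\mathbf y^\star=\nabla f(\mathbf x^\star),\qquad \mathcal Y=\Big\{\mathbf y:\sum_i\mathbf y_i=0\Big\}.$$

Then $\mathbf y^\star\in\mathcal Y$ and $\mathbf x^\star\perp\mathcal Y$.

**Assumption 1 (Mixing matrices).** The matrix $\mathbf W(k)$ of iteration $k$ is symmetric and supported on the current graph. It satisfies $\mathbf W(k)\mathbf 1=\mathbf 1$ and $\|\mathbf W(k)-\frac1n\mathbf 1\mathbf 1^T\|\le\delta$, where $0<\delta<1$.

**Assumption 2 (Costs).** Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu>1$.

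Assumption 1 is the symmetric case of the assumption in [3] with connectivity period $B=1$. We write $\chi=(1+\delta)/(1-\delta)$ and $R=\|\mathbf x^\star\|+\|\mathbf y^\star\|/L$. Iteration $k$ consists of the exchanges $t=km,\dots,km+m-1$.

**Definition (Span method).** A span method keeps a subspace $\mathcal S\subset\mathbb R^{np}$, initially $\{0\}$.

- Between exchanges it may add, any number of times, $\nabla f(\mathbf a)$, $\nabla f^*(\mathbf a)$, or the solution of $\mathbf x+\tau\nabla f(\mathbf x)=\mathbf a$ when that solution is unique. Here $\mathbf a\in\mathcal S$ and $\tau\in\mathbb R$.
- An exchange in iteration $k$ replaces $\mathcal S$ by $\mathcal S+(\mathbf W(k)\otimes\mathbf I_p)\mathcal S$.
- The estimate $\mathbf x(k)$ after $k$ iterations lies in $\mathcal S$.

The coefficients may be chosen adaptively. When started from zero, DIGing, PANDA and Eco-PANDA are span methods with $m=1$.

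The optimal rate is described by a convex program. Its variables are numbers $c_1,\dots,c_m\ge1$ and positive semidefinite matrices $F,P,Q$ indexed by $0,\dots,m$. Put

$$\nu_0=\nu_m=P_{mm}+Q_{00},\qquad \nu_j=(F+P+Q)_{jj}\quad(0<j<m),$$

and, for $1\le j\le m$,

$$\eta_j=(F/\delta+P+Q)_{j-1,j},\qquad N_j=\begin{pmatrix}\nu_{j-1}&\eta_j\\ \eta_j&\nu_j\end{pmatrix},\qquad Z_j=\begin{pmatrix}1&c_j\\ c_j&1\end{pmatrix}.$$

Let $E_m$ be the maximum of $\sum_{j=1}^m\operatorname{arccosh}c_j$ subject to

$$N_j\preceq Z_j,\qquad N_j\preceq\kappa Z_j\qquad(1\le j\le m),\tag{3}$$

$$F_{00}+P_{00}=P_{mm},\qquad F_{mm}+Q_{mm}=Q_{00}.\tag{4}$$

The objective is concave. The feasible set is convex, and it is compact because $\nu_j\le1$.

**Theorem 1 (Exact rate for quadratic costs).** Fix $\kappa>1$, $\delta\in(0,1)$ and $m\ge1$.

(a) There is $c=c(\kappa,\delta,m)>0$ with the following property. For every $k\ge1$ there are $n$, $p$, quadratic costs and nonnegative mixing matrices satisfying Assumptions 1 and 2 on which every span method has
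$$\|\mathbf x(k)-\mathbf x^\star\|\ge c\,e^{-kE_m}R>0.$$

(b) For every $\lambda>e^{-E_m}$ there is a span method that sends one vector per exchange and satisfies $\|\mathbf x(k)-\mathbf x^\star\|\le C\lambda^kR$ for all $k$ and all quadratic problems obeying Assumptions 1 and 2. Its coefficients and $C$ depend only on $\mu,L,\delta,m,\lambda$.

The networks in (a) are dense weighted graphs, and $n$ and $p$ depend on $k$.

We turn to closed forms and general costs. Let $\cosh\theta=1/\delta$ with $\theta>0$. Then $C_j=\cosh j\theta$ is the Chebyshev polynomial of degree $j$ evaluated at $1/\delta$. Define

$$\Phi(l)=2\operatorname{artanh}\frac{\tanh(l/2)}{\sqrt\kappa},\qquad \alpha_j=\frac12\log\frac{C_jC_{m-j+1}}{C_{j-1}C_{m-j}}\quad(1\le j\le m).$$

With $h=\lfloor m/2\rfloor$, define $l_0,\dots,l_m$ by $l_h=\alpha_{h+1}$ and $l_{j-1}+l_j=2\alpha_j$. Lemma 3 shows that $l_j>0$ and $l_0=l_m$. We extend $\nu,\eta,\alpha,l$ with period $m$ and set

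$$E'_m=\sum_{j=1}^m\Phi(l_j),\qquad \bar E_m=m\,\Phi\Big(\frac{\log C_m}{m}\Big).$$

For the algorithm, scale $f$ so that $\mu L=1$. Put $\beta=\operatorname{artanh}\kappa^{-1/2}$, $\Omega_{-1}=1$ and

$$\tau_t=\tanh(l_t/2-\beta),\qquad \tau'_t=\tanh(l_t/2+\beta),\qquad \rho_t=e^{-\Phi(l_t)},$$

$$\Omega_t=\Omega_{t-1}/\rho_t^2,\qquad \Lambda_t=\Omega_t(1-\tau_t'^2).$$

The routine Mix is the linear protocol of Lemma 5, run with the matrices of Lemma 1. Each call makes one exchange of one vector.

> **Algorithm 1.** Set $\mathbf a_0=\mathbf y_{-1}=\mathbf h_{-1}=0$. For $t=0,1,\dots$:
>
> 1. Solve $\mathbf x_t+\tau_t\nabla f(\mathbf x_t)=\mathbf a_t$ and set $\mathbf b_t=\mathbf x_t-\tau'_t\nabla f(\mathbf x_t)$.
> 2. Set $\hat{\mathbf h}_t=\mathbf h_{t-1}+\Omega_t(\tau'_t+\tau_{t+1})(\mathbf b_t+\tau'_t\mathbf y_{t-1})$.
> 3. Call Mix with input $\mathbf u_t=-\hat{\mathbf h}_t/\sqrt{\Lambda_{t+1}}$ and obtain $\boldsymbol\xi_t$.
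> 4. Set $\mathbf y_t=\mathbf y_{t-1}+\boldsymbol\xi_t/\sqrt{\Lambda_t}$ and $\mathbf h_t=\hat{\mathbf h}_t+\sqrt{\Lambda_{t+1}}\cosh(\alpha_{t+1})\,\boldsymbol\xi_t$.
> 5. Set $\mathbf a_{t+1}=\mathbf b_t+(\tau'_t+\tau_{t+1})\mathbf y_t$.
>
> The estimate after $k$ iterations is $\mathbf x(k)=\mathbf x_{km}$.

**Theorem 2 (General costs).** Under Assumptions 1 and 2, Algorithm 1 satisfies $\|\mathbf x(k)-\mathbf x^\star\|\le Ce^{-kE'_m}R$ with $C=C(\kappa,\delta,m)$. Moreover,

$$\max\Big\{\Big(1-\frac1{4m}\Big)\bar E_m,\ \sqrt{\frac\delta\kappa}\log C_m\Big\}\le E'_m\le E_m\le\bar E_m\le\frac{\log C_m}{\sqrt\kappa}.\tag{5}$$

For $m\le2$ we have $E'_m=E_m=\bar E_m$. If also $\kappa\ge4$ and $\delta\ge1/2$, step 1 can be replaced by an explicit step with one gradient evaluation, without changing the rate.

Since $\tanh(\theta/2)=\chi^{-1/2}$, (2) follows from (5). The optimal rate for two exchanges is

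$$e^{-E_2}=\Big(\frac{\zeta+d}{1+\zeta d}\Big)^2,\qquad \zeta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad d=\frac{\delta}{\sqrt{2-\delta^2}}.$$

The function $\Phi$ is increasing and concave on $[0,\infty)$, with $\Phi(0)=0$, and $C_1^2<C_2<C_1^4$. Hence $2<E_2/E_1<4$, and the ratio tends to $4$ as $\delta\to1$. A second vector sent together with the first does not improve the optimal rate at all. The same vector sent afterwards over the same graph more than doubles the exponent.

## 3. Proofs of the Theorems

We first study the program. Its multipliers then give the hard instance, and its feasible points give the methods.

### 3.1 The convex program

**Lemma 1 (Chebyshev point).** Define positive vectors $\phi,\pi,\psi\in\mathbb R^{m+1}$ by

$$\phi_j^2=\frac{C_m^2-1}{2C_mC_jC_{m-j}},\qquad \pi_j^2=\frac{C_j}{2C_mC_{m-j}},\qquad \psi_j=\pi_{m-j}.$$

Then $F=\phi\phi^T$, $P=\pi\pi^T$, $Q=\psi\psi^T$ satisfy (4), with $\nu_j=1$ and $\eta_j=\cosh\alpha_j$. The program also has a feasible point at which (3) is strict, $F,P,Q\succ0$, $c_j>1$ and $F_{j-1,j}>0$.

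*Proof.* The identity $2C_mC_jC_{m-j}=C_j^2+C_{m-j}^2+C_m^2-1$ gives $\phi_j^2+\pi_j^2+\psi_j^2=1$. Together with $\pi_m^2=\psi_0^2=1/2$, this gives (4) and $\nu_j=1$. After denominators are cleared, the claim $\eta_j=\cosh\alpha_j$ reads

$$C_1(C_m^2-1)+C_{j-1}C_j+C_{m-j}C_{m-j+1}=C_m(C_jC_{m-j+1}+C_{j-1}C_{m-j}).$$

Both sides equal $C_1C_m^2+C_mC_{m-2j+1}$.

Now multiply $F,P,Q$ by a small $\epsilon>0$. Then $\nu_j=\epsilon<\eta_j<1$, so (3) is strict when the $c_j$ are slightly above $1$. Finally add a small multiple of $(I,\ I+e_me_m^T,\ I+e_0e_0^T)$, which satisfies (4). ∎

Fix a maximizer and put $\gamma_j=\operatorname{arccosh}c_j$, extended periodically. Define $\Gamma_t$ by $\Gamma_0=0$ and $\Gamma_t-\Gamma_{t-1}=\gamma_t$.

**Lemma 2 (Multipliers).** There are $m$-periodic sequences of positive semidefinite $2\times2$ matrices $X_t,Y_t$ with the following properties. Form tridiagonal matrices $\Sigma$ and $K$, indexed by $\mathbb Z$, by adding $X_t+Y_t$ and $X_t+\kappa Y_t$, respectively, into rows and columns $t-1,t$.

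(i) We have $\gamma_t>0$ and $K_{t-1,t}=-1/\sinh\gamma_t$, and $K$ annihilates the sequences $e^{\pm\Gamma_t}$.

(ii) Let $\Sigma(u,v,w)$ be the section of $\Sigma$ on $0,\dots,m$, with its first and last diagonal entries replaced by $u,v$ and its off-diagonal entries multiplied by $w$. For some real $a,b$,

$$\Sigma(a,b,1/\delta)\succeq0,\qquad \Sigma(a,\Sigma_{00}-a,1)\succeq0,\qquad \Sigma(\Sigma_{00}-b,b,1)\succeq0.\tag{6}$$

*Proof.* By Lemma 1, Slater's condition holds. Hence there are multipliers $X_j,Y_j\succeq0$ and $a,b$ such that the maximizer also maximizes

$$\sum_j\big(2\operatorname{arccosh}c_j+\langle X_j,Z_j-N_j\rangle+\langle Y_j,\kappa Z_j-N_j\rangle\big)-a(F_{00}+P_{00}-P_{mm})-b(F_{mm}+Q_{mm}-Q_{00})$$

over $c_j\ge1$ and $F,P,Q\succeq0$. The coefficients of $-F,-P,-Q$ are the three matrices in (6), which proves (ii). Since $\operatorname{arccosh}$ has infinite slope at $1$, maximality in $c_j$ gives $c_j>1$ and $K_{j-1,j}=-1/\sinh\gamma_j$.

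Multiplying row and column $j$ of $F,P,Q$ by a common factor preserves (4), provided that indices $0$ and $m$ are scaled together. Stationarity under this scaling gives

$$\Sigma_{jj}\nu_j+\Sigma_{j-1,j}\eta_j+\Sigma_{j,j+1}\eta_{j+1}=0.$$

Complementary slackness gives $X_j(Z_j-N_j)=Y_j(\kappa Z_j-N_j)=0$, so $(X_j+\kappa Y_j)Z_j=(X_j+Y_j)N_j$. Add the lower diagonal entry of this identity for $j$ to the upper diagonal entry for $j+1$. This yields

$$K_{jj}+K_{j-1,j}c_j+K_{j,j+1}c_{j+1}=0.$$

Thus $K_{jj}=\coth\gamma_j+\coth\gamma_{j+1}$, and substitution shows that $Ke^{\pm\Gamma}=0$. ∎

**Lemma 3 (Closed-form bounds).** We have $l_j>0$ and $l_0=l_m$. All inequalities in (5) other than $E'_m\le E_m$ hold, and $E'_m=\bar E_m$ for $m\le2$.

*Proof.* With $s=\tanh(l/2)$ and $l\ge0$,

$$0\le-\Phi''(l)=\frac{s}{\sqrt\kappa}\,\frac{(1-s^2)(1-1/\kappa)}{(1-s^2/\kappa)^2}\le\frac{s}{\sqrt\kappa}.\tag{7}$$

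Since $\Phi'(0)=\kappa^{-1/2}$, the last inequality in (5) follows.

*The bound $E_m\le\bar E_m$.* At the maximizer put $\bar\nu=\sqrt{\nu_{j-1}\nu_j}$. For $u\in\{1,\kappa\}$ we have $\sqrt{(u-\nu_{j-1})(u-\nu_j)}\le u-\bar\nu$. So (3) implies

$$c_j+1\ge\eta_j+\bar\nu,\qquad 0<\kappa(c_j-1)\le\eta_j-\bar\nu.\tag{8}$$

As $\eta_j\le\bar\nu/\delta$, all $\nu_j$ are positive. For this part of the proof, let $(\phi_j,\pi_j,\psi_j)$ denote the unit vector $(\sqrt{F_{jj}},\sqrt{P_{jj}},\sqrt{Q_{jj}})/\sqrt{\nu_j}$. Put

$$V_j=(\phi_j\sinh j\theta,\ \phi_j\cosh j\theta,\ \pi_j,\ \psi_j).$$

Let $[\cdot,\cdot]$ be the bilinear form of signature $(-,+,+,+)$. Then $[V_j,V_j]=1$ and $[V_{j-1},V_j]\ge\eta_j/\bar\nu>1$, which forces all $\phi_j>0$. Write $[V_{j-1},V_j]=\cosh r_j$ with $r_j>0$. Since $\tanh^2(\gamma_j/2)=(c_j-1)/(c_j+1)$, (8) gives $\gamma_j\le\Phi(r_j)$.

Suppose that $[V_0,V_j]=\cosh r$ with $r>0$. Write

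$$V_0=V_j\cosh r-U\sinh r,\qquad V_{j+1}=V_j\cosh r_{j+1}+U'\sinh r_{j+1}.$$

Then $U,U'$ are orthogonal to $V_j$ and $[U,U]=[U',U']=-1$. After the hyperbolic rotation that makes the first coordinate of $V_j$ zero, both have a positive first coordinate. Hence $[U,U']\le-1$ and $[V_0,V_{j+1}]\ge\cosh(r+r_{j+1})$. By induction and (4),

$$\begin{aligned}\cosh\sum_jr_j&\le C_m\phi_0\phi_m+\pi_0\pi_m+\psi_0\psi_m\\ &\le\frac{C_m}2(\phi_0^2+\pi_0^2+\phi_m^2+\psi_m^2)+\frac{\pi_m^2+\psi_0^2}{2C_m}=\frac{C_m+C_m^{-1}}2.\end{aligned}$$

So $\sum_jr_j\le\log C_m$, and Jensen's inequality gives $E_m\le\bar E_m$.

*The bounds on $E'_m$.* The numbers $\Delta_j=\log(C_j/C_{j-1})=\int_{j-1}^j\theta\tanh(\theta u)\,du$ lie in $(0,\theta)$ and are increasing and concave in $j\ge1$. Therefore $\alpha_j=(\Delta_j+\Delta_{m+1-j})/2$ is concave and symmetric, and $l_j=l_{m-j}$. For $m\le2$ the $l_j$ all equal $m^{-1}\log C_m$, so $E'_m=\bar E_m$.

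For $m\ge2$, downward induction using concavity gives $\alpha_j\le l_j\le\alpha_{j+1}$ for $1\le j\le h$. Also $\alpha_1\ge l_0\ge2\alpha_1-\alpha_2>0$, because $2\alpha_1>\Delta_m\ge\alpha_2$. Thus $0<l_j\le\Delta_m<\theta$ for every $m$. The mean of $l_1,\dots,l_m$ is $\bar l=m^{-1}\log C_m\ge\alpha_1\ge\Delta_m/2$.

By (7), $|\Phi''|\le2\kappa^{-1/2}\tanh(\bar l/2)\le\Phi(\bar l)$ on $[0,\Delta_m]$. Furthermore,

$$\sum_j(l_j-\bar l)^2\le\sum_j(\theta-l_j)^2\le(m\theta-\log C_m)^2\le\log^22<\tfrac12.$$

Taylor expansion about $\bar l$ now gives $E'_m\ge(m-\frac14)\Phi(\bar l)$. Finally, $\sqrt\kappa\,\Phi(l_j)\ge l_j/\cosh(\theta/2)\ge\sqrt\delta\,l_j$, and we sum over $j$. ∎

### 3.2 The lower bound

The agents will hold rotated copies of one quadratic. The next lemma lets a mixing matrix act on such copies as any prescribed symmetric matrix of norm below $\delta$.

It uses a theorem of Seymour and Zaslavsky [16]. Given finitely many continuous functions on a compact path-connected space with a probability measure of full support, there is a finite set on which the average of each function equals its integral.

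**Lemma 4 (Realization).** Let $S_0,\dots,S_{k-1}$ be symmetric $N\times N$ matrices of norm less than $\delta$. There are orthogonal $U_1,\dots,U_n$ with $\sum_iU_i=0$, and nonnegative matrices $\mathbf W(e)$ satisfying Assumption 1, such that $\sum_jw_{ij}(e)U_j=U_iS_e$ for all $i$ and $e<k$.

*Proof.* Let $\varphi(U)$ be the multiple of $(N+\operatorname{tr}U)^r$ with Haar integral $1$ on $O(N)$. It is nonnegative and invariant under conjugation, and it concentrates at $I$ as $r\to\infty$. Hence $\int\varphi(U)U\,dU=\vartheta_rI$ with $\vartheta_r\to1$. Fix $r$ such that $\|S_e\|\le\delta\vartheta_r$ for all $e$.

Apply the cited theorem on $SO(N)$, and adjoin the translate of the resulting set by a reflection. This gives points $U_1,\dots,U_n$ that integrate all polynomials of degree at most $r+1$ on $O(N)$ exactly. In particular $\sum_iU_i=0$.

For a symmetric orthogonal $O$, the weights $w_{ij}=\varphi(OU_i^TU_j)/n$ are symmetric and nonnegative. They satisfy $\sum_jw_{ij}=1$ and $\sum_jw_{ij}U_j=\vartheta_rU_iO$. Rounding its eigenvalues to $\pm1$ writes $S_e/(\delta\vartheta_r)$ as a convex combination of such matrices $O$. Let $\bar{\mathbf W}$ be the same combination of the weight matrices, and take $\mathbf W(e)=\delta\bar{\mathbf W}+\frac{1-\delta}n\mathbf 1\mathbf 1^T$. ∎

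**Proof of Theorem 1(a).** Take $L=1$ and $T=km$. Let $\epsilon\in(0,1]$ be small.

*The quadratic.* Let $\mathbb R^p$ consist of blocks $0,\dots,T+1$ of dimension four. Let $H^{-1}=\operatorname{diag}(1,1,\kappa,\kappa)$ on each block. Define vectors $g_{-1},\dots,g_T$ by letting the two columns of

$$\begin{pmatrix}(X_t+\epsilon I)^{1/2}\\ Y_t^{1/2}\end{pmatrix}$$

be the parts of $g_{t-1}$ and $g_t$ in block $t$. All other parts are zero, so $g_t$ lies in blocks $t$ and $t+1$. For $-1\le s\le T$ and $0\le t\le T$,

$$\langle g_s,g_t\rangle=(\Sigma+2\epsilon I)_{st},\qquad \langle g_s,H^{-1}g_t\rangle=(K+2\epsilon I)_{st}.$$

In particular $g_0,\dots,g_T$ are linearly independent. Let $\mathcal H$ be their span.

Define $\omega_{-1},\dots,\omega_{T+1}$ by $\omega_{T+1}=0$, $\omega_T=1$ and $((K+2\epsilon I)\omega)_t=0$ for $0\le t\le T$. At $\epsilon=0$, Lemma 2 gives $\omega_t=\sinh(\Gamma_{T+1}-\Gamma_t)/\sinh\gamma_1$. By continuity we can choose $\epsilon$ so that $\|\omega\|\le Ce^{kE_m}$, with $C$ independent of $k$. Put

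$$f_0(x)=\tfrac12x^THx-\omega_{-1}g_{-1}^Tx,\qquad \bar x=H^{-1}\sum_{t=-1}^T\omega_tg_t.$$

Then $\bar x\perp\mathcal H$ and $\nabla f_0(\bar x)=\sum_{t=0}^T\omega_tg_t\in\mathcal H$.

*The network.* Fix an iteration $e<k$. Let $\mathcal H_-$ be the span of the $g_t$ with $0\le t<em$, and let $\mathcal H_+$ be the span of those with $t>em+m$. Put $\hat g_j=g_{em+j}$ for $0<j<m$. Let $\hat g_0$ be the component of $g_{em}$ orthogonal to $\mathcal H_-$, and let $\hat g_m$ be the component of $g_{em+m}$ orthogonal to $\mathcal H_+$. Since $\Sigma$ is tridiagonal, the sum

$$\mathcal H=\mathcal H_-\oplus\operatorname{span}(\hat g_0,\dots,\hat g_m)\oplus\mathcal H_+$$

is orthogonal, and $\langle\hat g_i,\hat g_j\rangle=\Sigma_{ij}$ for $i\ne j$.

The section of $\Sigma$ on $0,\dots,em$ is a sum of translates of the second matrix in (6), the entry $\Sigma_{00}-a\ge0$ at index $0$, and the entry $a$ at index $em$. Hence $\|\hat g_0\|^2\ge a+2\epsilon$. In the same way, the third matrix gives $\|\hat g_m\|^2\ge b+2\epsilon$.

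Write the Gram matrix of the normalized $\hat g_j$ as $I+J$. The first matrix in (6) now gives $I+J/\delta\succ0$. The matrix $J$ is tridiagonal with zero diagonal, so its spectrum is symmetric about zero and $\|J\|<\delta$.

Define $D_e$ on $\mathcal H$ as $\sum_j\hat g_j\hat g_j^T/\|\hat g_j\|^2$ on the middle summand and as the identity on $\mathcal H_\pm$. Then $\|I-D_e\|<\delta$. For $em\le t<em+m$ and $u\in\mathcal H$, the definition gives

$$u\perp g_s\ \text{ for all } s>t\quad\Longrightarrow\quad D_eu\in\operatorname{span}(g_0,\dots,g_t).\tag{9}$$

Apply Lemma 4 to $S_e=I-D_e$. Extend each $U_i$ by the identity on $\mathcal H^\perp$ and set $f_i(x)=f_0(U_i^Tx)$. Then $\sum_i\nabla f_i(\bar x)=\sum_iU_i\nabla f_0(\bar x)=0$. So $\bar x$ solves (1), and $R\le C'\sqrt n\,e^{kE_m}$.

*The chain.* We claim that after $t$ exchanges every vector in $\mathcal S$ has the form $(U_iu)_{i\le n}$, with $u$ supported on blocks $0,\dots,t$. Local operations preserve this property, since $H$ is diagonal and $g_{-1}$ lies in block $0$. Multiplication by $\mathbf I-\mathbf W(e)$ replaces $u$ by $D_e$ applied to the projection of $u$ on $\mathcal H$. By (9), the result is supported on blocks $0,\dots,t+1$. This proves the claim.

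Block $T+1$ of $\bar x$ has squared norm at least $(X_1+Y_1)_{11}$, the upper diagonal entry. This entry is positive because $K_{01}\ne0$. Since $U_i\bar x=\bar x$, after $T$ exchanges every agent has squared error at least this constant. Comparison with the bound on $R$ finishes the proof. ∎

### 3.3 The methods

For a symmetric matrix $G$ and a sequence of vectors $\mathbf v$, write $G[\mathbf v]=\sum_{i,j}G_{ij}\langle\mathbf v_i,\mathbf v_j\rangle$. The *band* of $G$ consists of its entries with $|i-j|\le1$. Both methods use the following lemma.

**Lemma 5 (The protocol Mix).** Let $F,P,Q\succeq0$ satisfy (4), with $F_{j-1,j}\ne0$ for all $j$. There is a linear protocol that reads an input $\mathbf u_t$ before exchange $t$, sends one vector, and returns $\boldsymbol\xi_t\in\mathcal Y$. Its coefficients depend only on $F,P,Q,\delta$. Under Assumption 1, for every $T$ and with $\boldsymbol\xi_T$ replaced by an arbitrary vector of $\mathcal Y$,

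$$2\sum_{t<T}\langle\mathbf u_t,\boldsymbol\xi_{t+1}\rangle\le\mathcal N(\boldsymbol\xi):=\sum_{t=0}^T\nu_t\|\boldsymbol\xi_t\|^2+2\sum_{t=1}^T\eta_t\langle\boldsymbol\xi_{t-1},\boldsymbol\xi_t\rangle.\tag{10}$$

*Proof.* We first derive an inequality for any finitely supported sequence $(\boldsymbol\xi_t)_{t\ge0}$ in $\mathcal Y$. The hypotheses imply $P_{mm},Q_{00}>0$. Consider the three lists, indexed by $0,\dots,m$,

$$\begin{aligned}\mathbf v^k&=(\mathbf p_k,\boldsymbol\xi_{km+1},\dots,\boldsymbol\xi_{km+m-1},\mathbf q_{k+1}),\\ \mathbf v^{k,P}&=(\mathbf p_k,\boldsymbol\xi_{km+1},\dots,\boldsymbol\xi_{km+m}),\\ \mathbf v^{k,Q}&=(\boldsymbol\xi_{km},\dots,\boldsymbol\xi_{km+m-1},\mathbf q_{k+1}).\end{aligned}$$

Here $\mathbf p_0=\boldsymbol\xi_0$, $\mathbf q_k=0$ for large $k$, and

$$P_{mm}\mathbf p_{k+1}=\sum_jP_{mj}\mathbf v^{k,P}_j,\qquad Q_{00}\mathbf q_k=\sum_jQ_{0j}\mathbf v^{k,Q}_j.$$

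Thus $\mathbf p_k$ is $\boldsymbol\xi_{km}$ plus a combination of earlier terms, and $\mathbf q_k$ is $\boldsymbol\xi_{km}$ plus a combination of later terms. By the Cauchy–Schwarz inequality,

$$0\le P[\mathbf v^{k,P}]-P_{mm}\|\mathbf p_{k+1}\|^2+Q[\mathbf v^{k,Q}]-Q_{00}\|\mathbf q_k\|^2.\tag{11}$$

Let $\mathbf D_k=(\mathbf I-\mathbf W(k))\otimes\mathbf I_p$. On $\mathcal Y$ its spectrum lies in $[1-\delta,1+\delta]$, so $\mathbf B=((1-\delta^2)\mathbf D_k^{-1}-\mathbf I)/\delta$ is a symmetric contraction there. Split $F=F^{\rm e}+F^{\rm o}$ into the entries with $i-j$ even and odd. Both $F^{\rm e}\pm F^{\rm o}$ are positive semidefinite, so $F^{\rm e}\otimes\mathbf I-F^{\rm o}\otimes\mathbf B\succeq0$. This says

$$\frac{2(1-\delta^2)}\delta\sum_{i<j}F^{\rm o}_{ij}\langle\mathbf D_k^{-1}\mathbf v^k_i,\mathbf v^k_j\rangle\le(F^{\rm e}+F^{\rm o}/\delta)[\mathbf v^k].\tag{12}$$

Add (11) and (12) and sum over $k$. By (4), the terms $\|\mathbf p_k\|^2$ and $\|\mathbf q_k\|^2$ telescope to at most $P_{mm}\|\boldsymbol\xi_0\|^2$. Replace them by this bound, and call the resulting right side $M[\boldsymbol\xi]$. In the remaining terms, $\mathbf p_k$ is paired only with later vectors and $\mathbf q_k$ only with earlier ones. The band of $M$ is therefore found by replacing both with $\boldsymbol\xi_{km}$. This gives $M_{tt}=\nu_t$ and $M_{t-1,t}=\eta_t$.

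We now define the protocol. In exchange $t=km+j$, with $0\le j<m$, the agents send a vector $\mathbf s_t$ and define $\boldsymbol\xi_t$ by $\mathbf v^k_j=\mathbf D_k\mathbf s_t$. In (12) we may then replace $\mathbf D_k^{-1}\mathbf v^k_i$ by $\mathbf s_{km+i}$. The sum of the left sides becomes $2\sum_t\langle\mathbf s'_t,\boldsymbol\xi_{t+1}\rangle$, where $\mathbf s'_t$ is a fixed combination of $\mathbf s_0,\dots,\mathbf s_t$. The coefficient of $\mathbf s_t$ in it is $(1-\delta^2)F_{j,j+1}/\delta\ne0$. So the agents can choose $\mathbf s_t$ to make

$$\mathbf s'_t=\mathbf u_t+\sum_{s<t}M_{s,t+1}\boldsymbol\xi_s.$$

This choice cancels the part of $M$ outside its band.

To obtain (10), apply the inequality to the actual $\boldsymbol\xi_0,\dots,\boldsymbol\xi_{T-1}$, an arbitrary $\boldsymbol\xi_T\in\mathcal Y$, and zeros afterwards. The substitution in (12) remains valid, because the terms with $km+i\ge T$ are paired with zero vectors. ∎

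**Proof of Theorem 1(b).** Take $L=1$. Then $\nabla f^*(\mathbf y)=\mathbf x^0+\mathbf A\mathbf y$, where $\mathbf A$ is block diagonal, $\mathbf I\preceq\mathbf A\preceq\kappa\mathbf I$ and $\|\mathbf x^0\|\le\kappa R$.

Move the maximizer slightly toward the strictly feasible point of Lemma 1, and define $\gamma_t,\Gamma_t$ from the new point. We can arrange that $e^{-\Gamma_m}<\lambda$ and that all $F_{j-1,j}\ne0$. For some $\epsilon>0$, the matrices $Z_j-N_j-\epsilon I$ and $\kappa Z_j-N_j-\epsilon I$ are positive semidefinite.

A band whose $2\times2$ blocks are positive semidefinite extends to a positive semidefinite matrix, namely the covariance of a Gaussian Markov chain. Let $G$ and $G'$ extend these two periodic bands. The block matrix with entries

$$\mathbf G_{st}=\frac{G_{st}(\kappa\mathbf I-\mathbf A)+G'_{st}(\mathbf A-\mathbf I)}{\kappa-1}$$

is positive semidefinite. Its band is $\mathbf G_{tt}=\mathbf A-(\nu_t+\epsilon)\mathbf I$ and $\mathbf G_{t-1,t}=\cosh(\gamma_t)\mathbf A-\eta_t\mathbf I$.

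Run Mix with the locally computable inputs

$$\mathbf u_t=-\tfrac12e^{\Gamma_{t+1}}\mathbf x^0+\sum_{s<t}\big(\mathbf G_{s,t+1}-\cosh(\Gamma_{t+1}-\Gamma_s)\mathbf A\big)\boldsymbol\xi_s.$$

After $T=km$ exchanges, output $\nabla f^*(\sum_{t<T}e^{-\Gamma_t}\boldsymbol\xi_t)$.

For the analysis, choose $\boldsymbol\xi_T$ so that $\sum_{t\le T}e^{-\Gamma_t}\boldsymbol\xi_t=\mathbf y^\star$. Since $\mathbf A\mathbf y^\star=\mathbf x^\star-\mathbf x^0$ and $\mathbf x^\star\perp\mathcal Y$,

$$\sum_{s,t\le T}\cosh(\Gamma_s-\Gamma_t)\langle\boldsymbol\xi_s,\mathbf A\boldsymbol\xi_t\rangle=-\sum_{t\le T}e^{\Gamma_t}\langle\mathbf x^0,\boldsymbol\xi_t\rangle.$$

Subtracting this identity from $\sum_{s,t\le T}\langle\boldsymbol\xi_s,\mathbf G_{st}\boldsymbol\xi_t\rangle\ge0$ gives

$$\mathcal N(\boldsymbol\xi)+\epsilon\sum_{t\le T}\|\boldsymbol\xi_t\|^2\le-\langle\mathbf x^0,\boldsymbol\xi_0\rangle+2\sum_{t<T}\langle\mathbf u_t,\boldsymbol\xi_{t+1}\rangle.$$

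By (10), $\epsilon\sum_{t\le T}\|\boldsymbol\xi_t\|^2\le\|\mathbf x^0\|\|\boldsymbol\xi_0\|$, so $\|\boldsymbol\xi_T\|\le\|\mathbf x^0\|/\epsilon$. The output error is $e^{-\Gamma_T}\|\mathbf A\boldsymbol\xi_T\|\le\kappa^2\epsilon^{-1}\lambda^kR$. ∎

**Proof of Theorem 2.** Here $\mu L=1$. A tilde denotes a quantity minus its value at $\mathbf x^\star$. For example, $\tilde{\mathbf a}_t=\mathbf a_t-\mathbf x^\star-\tau_t\mathbf y^\star$.

*The local step.* Since $\tau_t>-1/L$, the map $\mathbf x\mapsto\mathbf x+\tau_t\nabla f(\mathbf x)$ is strongly monotone. So step 1 is well defined and $\|\tilde{\mathbf x}_t\|\le C\|\tilde{\mathbf a}_t\|$. Put $\sigma_t=\coth(l_t/2)$, $\mathbf r_t^+=L\mathbf x_t-\nabla f(\mathbf x_t)$ and $\mathbf r_t^-=\nabla f(\mathbf x_t)-\mu\mathbf x_t$. Then $\rho_t=(\sigma_tL-1)/(\sigma_tL+1)$, and step 1 reads

$$(\sigma_tL-1)\mathbf a_t=\sigma_t\mathbf r_t^++L\mathbf r_t^-,\qquad(\sigma_tL+1)\mathbf b_t=\sigma_t\mathbf r_t^+-L\mathbf r_t^-.\tag{13}$$

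Assumption 2 gives $\langle\tilde{\mathbf r}^+_t,\tilde{\mathbf r}^-_t\rangle\ge0$. Hence $\|\tilde{\mathbf b}_t\|\le\rho_t\|\tilde{\mathbf a}_t\|$, and for every $T$,

$$\Omega_{T-1}\|\tilde{\mathbf a}_T\|^2\le\|\tilde{\mathbf a}_0\|^2+\sum_{t<T}\Omega_t\big(\|\tilde{\mathbf a}_{t+1}\|^2-\|\tilde{\mathbf b}_t\|^2\big).\tag{14}$$

*The exchanges.* The addition formulas for hyperbolic functions give

$$\Lambda_t=\Omega_{t-1}(1-\tau_t^2),\qquad \Omega_t(1+\tau'_t\tau_{t+1})=\sqrt{\Lambda_t\Lambda_{t+1}}\cosh\alpha_{t+1}.\tag{15}$$

Let $\mathbf d_t=\boldsymbol\xi_t/\sqrt{\Lambda_t}$, and choose $\boldsymbol\xi_T$ so that $\sum_{t\le T}\mathbf d_t=\mathbf y^\star$. For $t<T$ put $\mathbf e_t=\mathbf y^\star-\mathbf y_t=\sum_{t<s\le T}\mathbf d_s$ and $\mathbf z_t=\mathbf b_t+\tau'_t\mathbf y_t$. Then

$$\tilde{\mathbf b}_t=\mathbf z_t-\mathbf x^\star+\tau'_t\mathbf e_t,\qquad\tilde{\mathbf a}_{t+1}=\mathbf z_t-\mathbf x^\star-\tau_{t+1}\mathbf e_t.$$

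Since $\mathbf e_t\perp\mathbf x^\star$, term $t$ of the sum in (14) equals

$$-2\Omega_t(\tau'_t+\tau_{t+1})\langle\mathbf z_t,\mathbf e_t\rangle-(\Lambda_{t+1}-\Lambda_t)\|\mathbf e_t\|^2.$$

Also $\|\tilde{\mathbf a}_0\|^2=\|\mathbf x^\star\|^2+\|\mathbf y^\star\|^2-\Lambda_0\|\mathbf y^\star\|^2$. The terms containing $\Lambda$ add up to $-\sum_{s,t\le T}\Lambda_{\min(s,t)}\langle\mathbf d_s,\mathbf d_t\rangle$. By (15), steps 2 and 4 maintain

$$\mathbf h_t=\sum_{s\le t}\big(\Omega_s(\tau'_s+\tau_{s+1})\mathbf z_s+\Lambda_s\mathbf d_s\big).$$

The right side of (14) is therefore $\|\mathbf x^\star\|^2+\|\mathbf y^\star\|^2$ plus

$$-2\sum_{t<T}\langle\mathbf h_t,\mathbf d_{t+1}\rangle-\sum_{t\le T}\Lambda_t\|\mathbf d_t\|^2=2\sum_{t<T}\langle\mathbf u_t,\boldsymbol\xi_{t+1}\rangle-\mathcal N(\boldsymbol\xi).$$

This expression is nonpositive by Lemmas 1 and 5. As $\Omega_{km-1}=e^{2kE'_m}$, the stated rate follows. Algorithm 1 is a span method, so Theorem 1(a) gives $E'_m\le E_m$. Lemma 3 gives the rest of (5) and the equalities for $m\le2$.

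*The explicit step.* Let $m\le2$, so that $\sigma$ and $\rho$ are constant. The extra hypotheses give $\sigma\ge2$ and $L\ge2$. Put $\mathbf x_{-1}=0$ and $\vartheta=1-\min(\sigma/L,\,L/\sigma)$. Then $\vartheta\le\rho^2$, because $\sigma L+1\ge2\max(\sigma,L)$. Modify both equations in (13) as follows.

- If $\sigma\le L$, replace $\sigma\mathbf r^+_t$ by $L(\mathbf r_t^+-\vartheta\mathbf r_{t-1}^+)$.
- If $\sigma>L$, replace $L\mathbf r^-_t$ by $\sigma(\mathbf r_t^--\vartheta\mathbf r_{t-1}^-)$.

The values at $\mathbf x^\star$ are unchanged. Since $\mathbf r_t^++\mathbf r_t^-=(L-\mu)\mathbf x_t$, the first equation now gives $\mathbf x_t$ explicitly. As $\|\tilde{\mathbf r}^\pm\|\le(L-\mu)\|\tilde{\mathbf x}\|$, it also gives

$$\|\tilde{\mathbf x}_t\|\le\vartheta\|\tilde{\mathbf x}_{t-1}\|+C\|\tilde{\mathbf a}_t\|.\tag{16}$$

Let $\mathcal D$ be the Bregman divergence of $f-\frac\mu2\|\cdot\|^2$, and put $\Psi(\mathbf x)=(L-\mu)\mathcal D(\mathbf x,\mathbf x^\star)-\frac12\|\tilde{\mathbf r}^-\|^2$. For any two points $\mathbf x_s,\mathbf x_t$, the standard inequality for smooth convex functions [11, Theorem 2.1.5] gives

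$$\Psi(\mathbf x_s)-\Psi(\mathbf x_t)-\langle\tilde{\mathbf r}_t^-,\mathbf r_s^+-\mathbf r_t^+\rangle=(L-\mu)\mathcal D(\mathbf x_s,\mathbf x_t)-\tfrac12\|\mathbf r_s^--\mathbf r_t^-\|^2\ge0.$$

Taking either point to be $\mathbf x^\star$ shows that $0\le\Psi\le\langle\tilde{\mathbf r}^+,\tilde{\mathbf r}^-\rangle$. If $\sigma\le L$, it follows that

$$\frac{(\sigma L+1)^2}{4L^2}\big(\rho^2\|\tilde{\mathbf a}_t\|^2-\|\tilde{\mathbf b}_t\|^2\big)=\langle\tilde{\mathbf r}_t^-,\tilde{\mathbf r}_t^+-\vartheta\tilde{\mathbf r}_{t-1}^+\rangle\ge\Psi(\mathbf x_t)-\rho^2\Psi(\mathbf x_{t-1}).$$

If $\sigma>L$, the same holds with $\mathbf r^\pm$ interchanged, $4L^2$ replaced by $4\sigma^2$, and $\Psi$ replaced by $\langle\tilde{\mathbf r}^+,\tilde{\mathbf r}^-\rangle-\Psi$.

After multiplication by $\Omega_t$ these bounds telescope. So (14) holds with an additional term $O(\Psi(0))=O(R^2)$. The analysis of the exchanges is unchanged and gives $\|\tilde{\mathbf a}_T\|\le C\rho^TR$ for all $T$. Since $\vartheta<\rho$, (16) gives the same rate for $\mathbf x_T$. ∎

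## 4. Numerical Illustration

The table evaluates $m/\bar E_m$ for $\kappa=100$ and $\delta=0.99$. No simulation is involved. By Theorem 1 and (5), no span method needs fewer exchanges per factor $e$ of accuracy in the asymptotic worst case. Algorithm 1 needs at most $0.51\%$ more.

| $m$ | 1 | 2 | 4 | 8 | 16 | $m\to\infty$ |
|---|---|---|---|---|---|---|
| exchanges (rounded) | 995 | 502 | 261 | 148 | 101 | 71 |

While $m$ is well below $\sqrt\chi\approx14$, doubling it nearly halves the total communication. For large $m$ the count approaches about $\sqrt{\kappa\chi}/2$.

## 5. Conclusions

For span methods with symmetric weights and known $\mu,L,\delta,m$, the optimal rate on quadratic costs is $e^{-E_m}$ for every $m$. It does not depend on how many vectors an exchange carries. For two exchanges per iteration the rate has a closed form and is attained on all smooth strongly convex costs. When $\kappa\ge4$ and $\delta\ge1/2$, this takes only Eco-PANDA's budget of one gradient and one vector per exchange.

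For $m\ge3$ we have not shown that quadratics are the hardest costs. For general costs our results place the optimal exponent between $E'_m$ and $E_m$, a relative gap of at most $\min\{1/(4m),\,1-\sqrt\delta\}$.
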